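# Repetitive Control of Periodic Systems Without Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repetitive controllers for linear periodically time-varying (LPTV) plants are usually designed by lifting, so the control law depends on the phase of the plant. This paper determines when a single strictly causal, linear time-invariant (LTI) law can be used instead, and shows that doing so can be costly. For a known discrete-time plant of period $P$, a stabilizing LTI controller, with or without an internal model, exists if and only if no unstable Floquet multiplier is fixed and some controller of the same class leaves no real unstable multiplier. The second condition is redundant exactly when $P$ is odd. For every $P$, almost every plant with at least as many outputs as inputs admits LTI controllers that reject all $P$-periodic input disturbances at any prescribed exponential rate. Two scalar examples, in which a periodic controller has noise gain 2, quantify the cost. For a stable plant with $P\ge3$, the optimal gain of LTI repetitive control is exactly $P/(2\sqrt{P-1})$. For an unstable plant it grows at least exponentially in $P$.

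## I. INTRODUCTION

Repetitive control removes a periodic disturbance by placing a model of it in the feedback loop [1], [2]. When the plant is periodic too, the standard tool is lifting, which stacks one period of samples to obtain an LTI description [3]. Lifting underlies results on pole placement [4], output regulation [5] and data-driven prediction [6] for periodic plants. The resulting controllers are periodic and must be synchronized with the plant.

Dinkla, Oomen, Mulders and van Wingerden [7] combine lifting with Willems' fundamental lemma to obtain Data-enabled Predictive Repetitive Control (DeePRC). They point out a drawback: feedback at every sample calls for $P$ different lifted systems. They also simulate a predictive controller on non-lifted data, which performs worse than no control in the presence of noise. The simulation leaves open whether that particular design is at fault or whether every non-lifted design fails.

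The classical theory does not settle this question. It treats periodic controllers for LTI plants [8] and decentralized periodic controllers for periodic plants [9]. The closest results are the fixed-mode theorem of Wang and Davison [10] and its version for regulation [11], because an LTI controller acts on the $P$ harmonics of a periodic plant as a decentralized controller. However, its $P$ stations are rotated copies of one real transfer matrix and cannot be designed independently. The problem can also be read as simultaneous stabilization of the $P$ time shifts of the plant. For two LTI plants, simultaneous stabilizability is decided on the real axis [12], [13], whereas for three it is not [14]. To the author's knowledge, no exact criterion for LTI control of a periodic plant is available.

This paper provides such a criterion and uses it to establish how far the drawback in [7] can be removed. Fixed multipliers and the real axis turn out to be the only obstructions. For almost every known plant with at least as many outputs as inputs, one LTI law rejects all periodic input disturbances. Nevertheless, lifting can improve the achievable noise gain by a factor that is unbounded in $P$, even for a memoryless plant with gains $\pm1$. The existence results give no bound on the controller order. The lower bounds hold however the LTI controller is obtained, and hence for any amount of offline data.

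Section II sets up the plant and the controller class. Section III develops the existence theory, Section IV proves the performance bounds, and Section V concludes.

## II. PRELIMINARIES

### A. Periodic System and Controller Model

As in [7], the plant is

$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+F_kd_k+K_ke_k,\\
y_k&=C_kx_k+D_ku_k+G_kd_k+e_k,
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^r$ and $y_k\in\mathbb R^l$. The real system matrices and the disturbance $d_k$ are $P$-periodic, and $e_k$ is noise. The period $P$ need not be minimal. An *input disturbance* has $F_k=B_k$ and $G_k=D_k$.

Let $\mathscr D$ be the unit delay and fix $\sigma\in\{0,1\}$. The controllers considered are

$$
(1-\sigma\mathscr D^P)\,U(\mathscr D)u+\mathscr D\,Y(\mathscr D)y=0,\tag{2}
$$

where $V=[U\;\,Y]$ is a real $r\times(r+l)$ polynomial matrix with $\det U(0)\neq0$. For $\sigma=0$, these are all finite-order, strictly causal LTI laws. They include linear-quadratic predictive control with a fixed non-lifted predictor and inactive constraints. The choice $\sigma=1$ imposes an internal model.

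**Definition 1. (Stabilizing and repetitive controllers):** For $R\ge1$, the controller (2) is *$R$-stabilizing* if all closed-loop Floquet multipliers have modulus below $R^{-P}$. It is *stabilizing* if this holds for $R=1$. A stabilizing controller with $\sigma=1$ is an *LTI repetitive controller*.

### B. Notation and Tools

Write $\Delta=\{\zeta\in\mathbb C:|\zeta|\le R\}$ and $\omega=e^{2\pi\mathrm i/P}$. Harmonic indices $j,j'$ lie in $\mathbb Z_P$, and $\Omega=\operatorname{diag}(\omega^jI)$ has the block size required by the context. A periodic matrix $A_k$ defines the block circulant

$$
\hat A=(\hat A_{j-j'})_{j,j'},\qquad \hat A_j=\frac1P\sum_{k=0}^{P-1}A_k\omega^{jk}.
$$

The following standard results are used.

- **Runge's theorem.** A holomorphic function on a simply connected planar domain is a locally uniform limit of polynomials.
- **Graves' theorem [15].** If a $C^1$ map between Banach spaces has a surjective derivative at a point, then the image of every neighbourhood of that point is a neighbourhood of its image.
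- **Dimension bounds [16].** The dimension of a semialgebraic set is at least that of any projection, and at most that of the projection plus the largest fibre dimension. The real points of a complex algebraic set of dimension $s$ have real dimension at most $s$.

## III. REPETITIVE CONTROL WITHOUT LIFTING

The closed loop is first expressed in harmonic coordinates. This leads to an exact existence criterion, whose real-axis condition is then removed for odd periods and for almost all plants.

### A. The Closed Loop in Harmonic Coordinates

For $\zeta\ne0$, every sequence with $s_{k+P}=\zeta^{-P}s_k$ has a unique expansion $s_k=\sum_j\hat s_j(\omega^j\zeta)^{-k}$. In these coordinates, $\mathscr D$ acts as $\zeta\Omega$ and multiplication by $A_k$ acts as $\hat A$. The open-loop characteristic polynomial and the harmonic transfer matrix [3] are

$$
\begin{aligned}
\delta(\zeta)&=\det(I-\zeta\Omega\hat A)=\det(I-\zeta^PA_{P-1}\cdots A_0),\\
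\mathcal T(\zeta)&=\hat D+\hat C(I-\zeta\Omega\hat A)^{-1}\zeta\Omega\hat B .
\end{aligned}
$$

Let $X=(X_j)_j$ be a tuple of complex $r\times(r+l)$ matrices $X_j=[X_j^u\;\,X_j^y]$. With $X^u=\operatorname{diag}(X_j^u)$ and $X^y=\operatorname{diag}(X_j^y)$, define the polynomial

$$
\begin{aligned}
\Phi(\zeta,X)&=\det\begin{bmatrix}I-\zeta\Omega\hat A&-\zeta\Omega\hat B\\ \zeta X^y\Omega\hat C&(1-\sigma\zeta^P)X^u+\zeta X^y\Omega\hat D\end{bmatrix}\\
&=\delta(\zeta)\det\big((1-\sigma\zeta^P)X^u+\zeta X^y\Omega\mathcal T(\zeta)\big).
\end{aligned}\tag{3}
$$

Furthermore, set

$$
\mathbf V(\zeta)=(V(\omega^j\zeta))_j,\qquad \chi_V(\zeta)=\Phi(\zeta,\mathbf V(\zeta)).
$$

At $X=\mathbf V(\zeta)$, the block matrix in (3) represents the unforced closed-loop equations in $(\hat x,\hat u)$. Thus $\zeta^{-P}$ is a multiplier exactly when $\chi_V(\zeta)=0$. Since $\chi_V(0)=(\det U(0))^P$, *the matrix $V$ defines an $R$-stabilizing controller if and only if $\chi_V$ has no zero in $\Delta$.*

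The matrix $X_j$ enters (3) only as a left factor of one block row. Together with the circulant structure, this gives three properties.

- **(P1)** $\Phi$ is linear in each row of $X_j$, vanishes if two rows of $X_j$ coincide, and is affine along any rank-one change of $X_j$.
- **(P2)** $\Phi(\omega\zeta,(X_{j+1})_j)=\Phi(\zeta,X)$.
- **(P3)** $\overline{\Phi(\zeta,X)}=\Phi(\bar\zeta,(\overline{X_{-j}})_j)$.

In particular, $\chi_V$ is a real polynomial in $\zeta^P$.

**Definition 2. (Fixed point):** A point $\zeta$, and its multiplier $\zeta^{-P}$, is *fixed* if $\Phi(\zeta,X)=0$ for all $X$.

This is the notion of [10] applied to the harmonics. The fixed points are invariant under rotation by $\omega$. Taking $X=X^\circ$, where $X_j^\circ=[I\;\,0]$, shows that they are zeros of $(1-\sigma\zeta^P)\delta(\zeta)$.

### B. The Role of the Internal Model

Under an LTI repetitive controller with $e=0$, all trajectories converge to the unique periodic solution. For an input disturbance, this solution is $u=-d$, $x=0$, $y=0$.

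If $l=r$, then $y_k\to0$ for arbitrary $F_k$ and $G_k$ as well. Indeed, $\chi_V(1)\ne0$ makes every $Y(\omega^j)$ invertible, and the periodic solution satisfies $Y(\omega^j)\hat y_j=0$.

### C. An Exact Existence Criterion

**Theorem 1.** *For any plant (1), $\sigma\in\{0,1\}$ and $R\geq 1$, an $R$-stabilizing controller (2) exists if and only if*

*(i) $\Delta$ contains no fixed point, and*

*(ii) for some real polynomial matrix $V$, $\chi_V$ has no zero $\zeta\in\Delta$ with $\zeta^P\in\mathbb R$.*

The proof removes the remaining zeros along slits. It adapts the gluing method of Oka theory [17], [18], but uses no theorem from that theory.

*Proof.* Necessity is immediate. Sufficiency is shown in four steps.

*Step 1: Making every zero movable.* Let $\mathcal V$ be the space of real polynomial matrices of degree at most $N$, where $N\ge2P-1$ is large enough to include a matrix satisfying (ii). Condition (ii) is open in $\mathcal V$.

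Fix $\zeta\in\Delta$ with $\zeta^P\notin\mathbb R$. The points $\omega^j\zeta$ and their conjugates are all distinct, so $V\mapsto\mathbf V(\zeta)$ maps $\mathcal V$ onto the complex $X$-space. By (i) and (P1), $\Phi(\zeta,\cdot)$ is nonzero and affine in each variable, hence square-free. The set on which it vanishes together with its gradient therefore has complex codimension at least two.

The corresponding pairs $(\zeta,V)$ form a semialgebraic set of real dimension at most $2+\dim\mathcal V-4$. Choose $V$ satisfying (ii) outside the projection of this set, and write $\chi=\chi_V$.

Let $g(\zeta)$ be the gradient of $\Phi$ with respect to $X_0$ at $(\zeta,\mathbf V(\zeta))$. It is a real polynomial matrix by (P3). By (P2), the gradient with respect to $X_j$ is $g(\omega^j\zeta)$.

Let $w_1,\dots,w_s$ be the distinct values of $\zeta^P$ in the upper half-plane at zeros of $\chi$ in $\Delta$. If $s=0$, the proof is complete. Otherwise, each $w_p$ has a $P$-th root $\zeta_p$ with $g(\zeta_p)\neq0$. Choose real vectors $\xi,\eta$ such that the real polynomial $\beta=\xi^\top g\eta$ is nonzero at every $\zeta_p$.

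For a scalar function $q$, write $\chi[q]=\chi_{V+q\xi\eta^\top}$. By (P1),

$$
\chi[q](\zeta)=\alpha_q(\zeta)+q(\zeta)\beta_q(\zeta),\tag{4}
$$

where $\alpha_q$ and $\beta_q$ are polynomials in $\zeta$ and in the values $q(\omega^j\zeta)$ with $j\ne0$. For $q=0$, one has $\beta_q=\beta$.

*Step 2: Slits.* Choose $\rho>R$ such that $\chi$ has no zero with $R<|\zeta|\le\rho$. For all but finitely many $\theta\in(0,\pi)$, the half-lines $\ell_p=w_p+e^{\mathrm i\theta}[0,\infty)$ are disjoint and contain no $P$-th power of a zero of $\beta$, except possibly at their initial points. Fix such a $\theta$.

Take the continuous $P$-th root of each $\ell_p$ that starts at $\zeta_p$. Let $\Gamma$ be the part of these curves and their conjugates that lies in $|\zeta|\le\rho$. The compact sets $\omega^j\Gamma$ are pairwise disjoint and together contain all zeros of $\chi$ in that disc. Moreover, $\beta$ has no zero on $\Gamma$.

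Within the open disc $\mathbb D_\rho$ of radius $\rho$, define

$$
\mathcal O=\{\operatorname{dist}(\cdot,\Gamma)>\epsilon\},\qquad
\mathcal N=\{\operatorname{dist}(\cdot,\Gamma)<2\epsilon\},
$$

and put $\mathcal C=\mathcal O\cap\mathcal N$ and $\mathcal R=\bigcap_j\omega^j\mathcal O$. Take $\epsilon>0$ so small that the sets $\omega^j\mathcal N$ are disjoint and $\beta$ is bounded away from zero on $\mathcal N$. Then:

- $\omega^j\mathcal N\subset\mathcal O$ for $j\ne0$, and hence $\mathcal C\subset\mathcal R$;
- $\chi$ is bounded away from zero on $\mathcal R$;
- $\mathcal R$ and the sets $\omega^j\mathcal N$ cover $\mathbb D_\rho$.

By Runge's theorem, a branch of $\log(1-w/w_p)$ on $\mathbb C\setminus\ell_p$ is a locally uniform limit of polynomials. In $\chi$, replace each factor $1-\zeta^P/w_p$ by the exponential of such a polynomial in $\zeta^P$. Use conjugate coefficients for the factors belonging to $\bar w_p$. The resulting entire functions $\tilde\chi$ are real on the real axis, have no zero in $\mathbb D_\rho$, and approximate $\chi$ uniformly on $\mathcal C$ to any accuracy.

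*Step 3: Matching on the overlap.* For a conjugation-invariant open set $\mathcal W$, let $\mathcal H(\mathcal W)$ be the real Banach space of bounded holomorphic functions with $f(\bar\zeta)=\overline{f(\zeta)}$.

Every $f\in\mathcal H(\mathcal C)$ splits as $\mu_1-\psi_1$ with $\mu_1\in\mathcal H(\mathcal O)$ and $\psi_1\in\mathcal H(\mathcal N)$. To see this, take a smooth function $\varphi$ on $\mathbb C$ that equals 1 within distance $4\epsilon/3$ of $\Gamma$ and 0 beyond distance $5\epsilon/3$. The function $f\bar\partial\varphi$, extended by zero, is bounded on $\mathbb D_\rho$. Its Cauchy transform $z$ is bounded and satisfies $\bar\partial z=f\bar\partial\varphi$ there. Thus $\mu_1=\varphi f-z$ and $\psi_1=(\varphi-1)f-z$ are bounded and holomorphic on $\mathcal O$ and $\mathcal N$, respectively. Averaging each with its conjugate reflection gives the required symmetry.

Now consider the $C^1$ map

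$$
\Theta:\mathcal H(\mathcal O)\times\mathcal H(\mathcal N)\to\mathcal H(\mathcal C),\qquad
\Theta(\mu,\psi)=e^{-\psi}\chi[\mu].
$$

It satisfies $\Theta(0,0)=\chi$, and its derivative there is

$$
(\mu,\psi)\mapsto\sum_j(\beta\mu)(\omega^j\zeta)-\chi(\zeta)\psi(\zeta).\tag{5}
$$

Given $f\in\mathcal H(\mathcal C)$, split $f/(\beta\chi)=\mu_1-\psi_1$ and set

$$
\mu=\chi\mu_1,\qquad \psi(\zeta)=(\beta\psi_1)(\zeta)+\sum_{j\ne0}(\beta\mu_1)(\omega^j\zeta).
$$

Here $\psi\in\mathcal H(\mathcal N)$ because $\omega^j\mathcal N\subset\mathcal O$ for $j\neq0$. Since $\chi(\omega\zeta)=\chi(\zeta)$, the map (5) sends this pair to $f$, so it is surjective. By Graves' theorem, there are arbitrarily small $\mu,\psi$ and a function $\tilde\chi$ from Step 2 such that

$$
\chi[\mu]=e^\psi\tilde\chi\quad\text{on }\mathcal C.\tag{6}
$$

*Step 4: Gluing.* The functions $\alpha_\mu$ and $\beta_\mu$ belong to $\mathcal H(\mathcal N)$. For sufficiently small $\mu$, $\beta_\mu$ has no zero on $\mathcal N$ and $\chi[\mu]$ has no zero on $\mathcal R$. Define

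$$
q=\mu\ \text{ on }\mathcal O,\qquad q=\frac{e^\psi\tilde\chi-\alpha_\mu}{\beta_\mu}\ \text{ on }\mathcal N .
$$

By (4) and (6), the definitions agree on $\mathcal C$. Hence $q$ is holomorphic on $\mathbb D_\rho$ and has real Taylor coefficients.

On $\mathcal N$ one has $\alpha_q=\alpha_\mu$ and $\beta_q=\beta_\mu$, so $\chi[q]=e^\psi\tilde\chi\ne0$. By (P2), $\chi[q]$ has no zero on any $\omega^j\mathcal N$. On $\mathcal R$ it equals $\chi[\mu]$. It therefore has no zero in $\mathbb D_\rho$. Replacing $q$ by a sufficiently long Taylor polynomial keeps $\chi[q]$ nonzero on $\Delta$, and $V+q\xi\eta^\top$ is then $R$-stabilizing. ∎

### D. Removing the Real-Axis Condition

Condition (ii) can be verified by constructing continuous paths, for which the next lemma suffices.

**Lemma 1.** *Let $f$ be a continuous real function on $[t_0,t_1]\times\mathbb R^N$ such that $\{z:f(t,z)>0\}$ is nonempty and connected for every $t$. Then every $z_0$ with $f(t_0,z_0)>0$ is the initial point of a continuous path with $f(t,z(t))>0$ on $[t_0,t_1]$.*

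*Proof.* By compactness, the interval can be divided into finitely many closed subintervals, each admitting a constant $z$. At $t_0$ and at each division point, the two relevant values are joined by a path in the open connected positivity set. This path is compact, so it stays in the positivity set for nearby $t$. Traverse it during a sufficiently short time. ∎

Let $\tau_{j,j'}$ be the upper-left entry of block $(j,j')$ of $\mathcal T$, and let $\tau=(\tau_{j,j'})$. The polynomial

$$
\nu(\zeta)=\delta(\zeta)\,\tau_{0,-1}(\zeta)
$$

measures the coupling between neighbouring harmonics.

Let $E_{11}$ be the $r\times l$ matrix whose only nonzero entry is a 1 in the upper-left corner. For $\zeta\neq0$ with $\sigma\zeta^P\ne1$, the choice

$$
X_j=\big[\,I\;\;\;\kappa_j(1-\sigma\zeta^P)(\omega^j\zeta)^{-1}E_{11}\big],\qquad\kappa_j\in\mathbb C,
$$

turns (3) into

$$
\Phi=(1-\sigma\zeta^P)^{rP}\,\delta\,\det\big(I+\operatorname{diag}(\kappa_j)\,\tau\big).\tag{7}
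$$

At zeros of $\delta$, this identity is understood by continuity.

**Theorem 2.** *Suppose that $\Delta$ contains no fixed point. An $R$-stabilizing controller (2) exists in each of the following cases:*

*(a) $P$ is odd;*

*(b) $P$ is even, $\nu\not\equiv0$, and $\nu(\zeta)\ne0$ at every point $\zeta=te^{\mathrm i\pi/P}$, $0<t\le R$, where $\delta(\zeta)\le0$.*

*Proof.* By Theorem 1, only (ii) needs to be established.

*Step 1: Reduction to paths.* For $V(\zeta)=\sum_{k=0}^{P-1}v_k\zeta^k$, write $\chi_V(\zeta)=f(\zeta^P,v)$, where $f$ is a real polynomial. It suffices to find a continuous real path $v(w)$ with $f(w,v(w))>0$ on $[-R^P,R^P]$. By Weierstrass approximation the path can then be taken polynomial, and $\sum_kv_k(\zeta^P)\zeta^k$ satisfies (ii).

Let $v^\circ$ represent $V=[I\;\,0]$. Since $f(0,v^\circ)=1$, there are $t_0\in(0,R)$ and a ball about $v^\circ$ on which $f>0$ for all $|w|\le t_0^P$.

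If $\zeta^P$ is real and nonzero, call $X$ *admissible* when $X_{j'}=\overline{X_j}$ whenever $\omega^{j'}\zeta=\overline{\omega^j\zeta}$. Interpolation identifies real $v$ with admissible $X$, continuously in $\zeta$. Positive $w$ is parametrized by the ray $\zeta=t$. Negative $w$ is parametrized by $\zeta=-t$ for odd $P$, and by $\zeta=te^{\mathrm i\pi/P}$ for even $P$.

On each ray it is therefore enough to find a continuous admissible $X(t)$, $t_0\le t\le R$, with $\Phi>0$ and $X(t_0)$ sufficiently close to $X^\circ$. The two initial points can then be joined inside the ball.

*Step 2: The ray $te^{\mathrm i\pi/P}$ in case (b).* Here $\bar\zeta=\omega^{-1}\zeta$, so $\tau_{-1,-1}=\overline{\tau_{0,0}}$ and $\tau_{-1,0}=\overline{\tau_{0,-1}}$. Set all gains in (7) to zero except $\kappa_0$ and $\kappa_{-1}$. Up to a positive factor, $\Phi$ equals

$$
\delta+p_1\kappa_0+\bar p_1\kappa_{-1}+p_2\kappa_0\kappa_{-1},\qquad |p_1|^2-\delta p_2=|\nu|^2,\tag{8}
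$$

where $p_1=\delta\tau_{0,0}$ and $p_2=\delta(|\tau_{0,0}|^2-|\tau_{0,-1}|^2)$.

Admissibility means $\kappa_{-1}=\bar\kappa_0$. The set of $\kappa_0$ for which (8) is positive is nonempty, because either $\delta>0$ or $|p_1|^2-\delta p_2>0$. It is a disc, a half-plane, the exterior of a disc, or the plane with at most one point removed. It is therefore connected, and Lemma 1 gives a path starting at $\kappa_0=0$.

*Step 3: Factorization.* Write $\Phi$ as a polynomial $c(\zeta)$ times irreducible complex polynomials that involve $X$. Zeros of $c$ are fixed points, so none lies in $\Delta$.

By (P1), each row of $X_j$ occurs in exactly one factor. Any two rows of $X_j$ occur in the same factor. Indeed, some factor vanishes on the linear space where these rows coincide, and that factor must involve both.

The factors can thus be labelled $\Phi_J$, where the sets $J$ partition $\mathbb Z_P$ and $\Phi_J$ involves exactly the $X_j$ with $j\in J$. By (P2) and unique factorization, the partition is translation invariant. It consequently consists of the cosets of a subgroup $J_0$.

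The only coset with $J=-J$ is $J_0$. In case (a), this holds because $\mathbb Z_P/J_0$ has odd order. In case (b), (8) is not a function of $\kappa_0$ times a function of $\kappa_{-1}$ at points where $\nu\ne0$. Hence $-1\in J_0$ and $J_0=\mathbb Z_P$.

*Step 4: Real $\zeta$.* Put $X'=(X_j)_{j\ne0}$. Suppose that $\zeta\in[-R,R]$, that $X_{-j}=\overline{X_j}$ for $j\neq0$, and that $\Phi$ vanishes for all $X_0$. There are two possibilities.

- A factor $\Phi_J$ with $J\ne J_0$ vanishes. By (P3), so does the distinct irreducible factor $\Phi_{-J}$.
- All coefficients of $\Phi_{J_0}$, as a polynomial in $X_0$, vanish. By irreducibility, these coefficients have no common factor.

In both cases, $(\zeta,X')$ lies in a complex algebraic set of codimension at least two. The conjugate-symmetric tuples are the real points in suitable linear coordinates. The exceptional pairs therefore have real codimension at least two, and their projection onto $X'$ has positive codimension.

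Choose a constant admissible $X'$ outside this projection and close to the corresponding part of $X^\circ$. Then $\Phi$ is a nonzero polynomial in $X_0$ for every $\zeta\in[-R,R]$.

Fix such a $\zeta$. Passing to real and imaginary parts in each pair of harmonics $\pm j$ makes the block matrix in (3) real for real $X_0$. Its rows that do not involve $X_0$ are independent. Column operations then give $\Phi=\det(X_0W)$ for a real matrix $W$ of rank $r$. The positivity set in $X_0$ is homeomorphic to $GL_r^+(\mathbb R)\times\mathbb R^{rl}$, which is nonempty and connected. Lemma 1, started at $X_0=[I\;\,0]$, supplies the remaining paths. ∎

For odd periods, the fixed-mode test is thus exact despite the dependence between the stations. It fails for every even period.

**Proposition 1.** *Regard the following plants as $P$-periodic. Neither has a fixed point.*

*(a) For even $P$, the plant $y_k=2(-1)^ky_{k-1}+u_k+2u_{k-2}$ has no stabilizing controller (2).*

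*(b) For $P$ divisible by 4, the stable plant $y_k=(-1)^ku_k$ has no LTI repetitive controller.*

*Proof.* For both plants, $\delta(1)\neq0$ and $\mathcal T(1)$ is invertible, so $\zeta=1$ is not fixed. In (b), $\delta=1$. In (a), with state $(y_{k-1},u_{k-1},u_{k-2})$, the zeros of $\delta$ are the simple zeros $\omega^j\mathrm i/2$. Since $\tau_{0,0}=(1+2\zeta^2)/(1+4\zeta^2)$, the polynomial $\delta\tau_{0,0}$ is nonzero at $\mathrm i/2$. By (7), this point is not fixed.

For nonexistence, absorb $1-\sigma\zeta^P$ into $U$ and analyse the loop with period 2 and $\sigma=0$. Then $\chi_V$ is real on the imaginary axis and $\chi_V(0)>0$.

In (a), $\mathcal T=0$ and $\delta=1+4\zeta^2=-1$ at $\zeta=\mathrm i/\sqrt2$. Hence $\chi_V=-|U|^2\le0$ there.

In (b), $\chi_V(\mathrm it)=|U(\mathrm it)|^2-t^2|Y(\mathrm it)|^2$. The internal model gives $U(\mathrm i)=0$, so $\chi_V(\mathrm i)\le0$.

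In either case, $\chi_V$ has a zero in the closed unit disc. ∎

### E. Implications for Repetitive Control

The obstructions above are exceptional.

**Corollary 1.**

*(a) Fix $P$, $n$ and $l\ge r$. For Lebesgue-almost every $(A_k,B_k,C_k,D_k)_{k=0}^{P-1}$, an $R$-stabilizing LTI repetitive controller exists for every $R\ge1$.*

*(b) Let the plant be stable with $l=r$, and let $P$ be odd or $\nu\not\equiv0$. An LTI repetitive controller exists if and only if $\det\mathcal T(1)\ne0$.*

*Proof.* For (b), take $R=1$. Then $\delta$ has no zero in $\Delta$ and is positive wherever $\zeta^P$ is real. Only $P$-th roots of unity can be fixed in $\Delta$, and

$$
\Phi(1,X)=\delta(1)\det(X^y\Omega\mathcal T(1)).\tag{9}
$$

Theorems 1 and 2 give the claim.

For (a), almost every $A$ gives a monodromy matrix with distinct eigenvalues different from 0 and 1. The zeros of $\delta$ are then simple, and $I-\zeta\Omega\hat A$ has a rank-one adjugate at each of them. At such a zero, $\delta\tau_{0,j}$ is the product of a nonzero linear form in $C$ and a nonzero linear form in $B$. For almost every $(B,C)$, both $\delta\tau_{0,0}$ and $\nu$ are therefore nonzero at all zeros of $\delta$. By (7), none of these zeros is fixed.

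With $X_j^y=[I_r\;\,0]$, expression (9) is a nonzero polynomial in $D$, as is seen by taking $D_k$ to be a large multiple of $[I_r\;\,0]^\top$. Almost every plant thus has no fixed point, which settles odd $P$.

For even $P$, write $\tau_{0,-1}=(\hat D_1)_{11}+\varrho(\zeta)$, where the rational function $\varrho$ does not depend on $D$.

- If $P\ge4$, then $(\hat D_1)_{11}$ ranges over $\mathbb C$, while the values of $\varrho$ on the ray $te^{\mathrm i\pi/P}$ form a null set.
- If $P=2$, then $(\hat D_1)_{11}$ ranges over $\mathbb R$. Moreover, $\varrho'(0)=\frac12(C_1B_0-C_0B_1)_{11}$ is nonzero almost everywhere. Then $\operatorname{Im}\varrho(\mathrm it)$ is a nonzero rational function, so $\varrho$ takes only finitely many real values on the ray.

In both cases, $\nu$ has no zero on the open ray for almost every plant, and Theorem 2(b) applies for every $R$. ∎

Invertibility of $\mathcal T(1)$ says that every periodic output can be produced by a periodic input. A periodic controller needs this property too in order to cancel all periodic output disturbances. For the plants in (b), lifting therefore adds nothing to solvability.

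## IV. THE COST OF NOT LIFTING

Solvability does not ensure acceptable performance. This section compares the two controller classes on scalar plants.

### A. Example System

Consider

$$
y_k=ay_{k-1}+b_k(u_k+d_k)+e_k,\qquad b_k=b_{k+P}\in\{-1,1\},\tag{10}
$$

which has the form (1) with $x_k=y_{k-1}$. Performance is measured by the *noise gain* $\gamma$, the closed-loop $\ell_2$-induced norm from $e$ to $y$.

Write an LTI controller as $\mathsf U(\mathscr D)u+\mathsf Y(\mathscr D)y=0$, with $\mathsf U(0)=1$ and $\mathsf Y(0)=0$. Rejection of $d$ forces $u=-d$ in steady state. Rejection of all $P$-periodic $d$ therefore forces $1-\zeta^P$ to divide $\mathsf U$, so the internal model in Definition 1 is no restriction here.

### B. Periodic Reference Controller

The periodic law

$$
u_k=u_{k-P}-b_k\,(ay_{k-1}+y_{k-P}-ay_{k-P-1})
$$

gives a deadbeat closed loop with $y_k=e_k-e_{k-P}$. It rejects every $P$-periodic disturbance and has $\gamma=2$ for all $a$, $b$ and $P$.

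### C. Performance Limits

A single sign change per period already separates the two classes as $P$ grows.

**Theorem 3.** *In (10), let $P\ge3$, $a=0$, $b_0=-1$ and $b_1=\dots=b_{P-1}=1$. The infimum of $\gamma$ over all LTI repetitive controllers equals*

$$
\frac{P}{2\sqrt{P-1}}.
$$

*Proof.* Let $S(\zeta)$ be the closed-loop matrix from $\hat e$ to $\hat y$. For a stabilizing controller, it is holomorphic on the closed unit disc. On the unit circle, it is unitarily similar to the lifted frequency response. The maximum principle gives $\gamma=\max_{|\zeta|\le1}\|S(\zeta)\|$.

*Lower bound.* Stability and $\chi_V(0)=1$ imply

$$
0<\chi_V(1)=\det\hat b\,\prod_j\mathsf Y(\omega^j)=-\prod_j\mathsf Y(\omega^j).
$$

The nonreal roots of unity contribute conjugate pairs. Hence $\mathsf Y$ is negative at a real $P$-th root of unity, where $\mathsf U$ vanishes.

Let $c=1-2/P>0$ be the mean of $b$. The polynomial $c\mathsf U+\mathsf Y$ is positive at zero and negative at that root. It therefore has a real zero $t$ with $0<|t|<1$. The sequences

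$$
y_k=t^{-k},\qquad u_k=ct^{-k},\qquad e_k=(1-cb_k)t^{-k}
$$

solve the closed-loop equations with $d=0$. Parseval's identity gives $\|\hat y\|=1$ and $\|\hat e\|^2=1-c^2$. Thus

$$
\gamma\ge\|S(t)\|\ge(1-c^2)^{-1/2}=\frac P{2\sqrt{P-1}}.
$$

*Upper bound.* Put $h(\zeta)=1-\frac2P\sum_{k=0}^{P-1}\zeta^k$. For a real polynomial $\vartheta$ with $\vartheta(0)=0$ and $\vartheta(1)=1$, choose

$$
\mathsf U=1-\vartheta(\zeta^P),\qquad \mathsf Y=\vartheta(\zeta^P)h(\zeta).
$$

This controller contains the internal model. With

$$
N(\zeta)=\hat b\operatorname{diag}(h(\omega^j\zeta)),\qquad M(\zeta,s)=(1-s)I+sN(\zeta),
$$

one has $\chi_V=\det M$ and $S=(1-s)M^{-1}$, both evaluated at $s=\vartheta(\zeta^P)$.

The matrix $N(1)$ is the product of the reflections $I-\frac2P\mathbf 1\mathbf 1^\top$ and $\operatorname{diag}(-1,1,\dots,1)$. Their unit normals have inner product $P^{-1/2}$. Hence $N(1)$ is orthogonal, with eigenvalues $1$ and $e^{\pm\mathrm i\phi}$, where $\sin\phi=2\sqrt{P-1}/P$. Each $N(\omega^j)$ is permutation-similar to $N(1)$.

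For $0\le s\le1$, the number $1-s+se^{\pm\mathrm i\phi}$ is nonzero and has modulus at least $(1-s)\sin\phi$. Consequently, $M$ is invertible and $\|(1-s)M^{-1}\|\le1/\sin\phi$ on the compact set

$$
\mathcal K=\{\zeta^P=1,\ 0\le s\le1\}\cup\{|\zeta|\le1,\ s=0\}.
$$

For any $\epsilon>0$, invertibility and the bound $1/\sin\phi+\epsilon$ persist on a neighbourhood of $\mathcal K$ in $\mathbb C^2$.

Consider $\vartheta_\alpha(w)=1-(1-w)^\alpha$ on $|w|\le1$. As $\alpha\downarrow0$, its values approach $[0,1]$ uniformly, and it tends to zero uniformly outside any neighbourhood of $w=1$. For small $\alpha$, the graph of $\vartheta_\alpha(\zeta^P)$ therefore lies in the chosen neighbourhood of $\mathcal K$.

The function $\vartheta_\alpha$ is continuous on the closed disc and holomorphic inside, with real Taylor coefficients. It is thus a uniform limit of real polynomials, which can be adjusted to retain its values at 0 and 1. A sufficiently close approximation gives a stabilizing controller with $\gamma\le1/\sin\phi+\epsilon$. ∎

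With one unstable pole, the separation can be exponential. The proof below is a finite-horizon version of the sign obstruction in [12], [13].

**Theorem 4.** *In (10), let $P\ge2$, $a=2$ and $m=\lfloor P/2\rfloor$. Let $b_k=1$ for $1\le k\le m$ and $b_k=-1$ for $m<k\le P$. An $R$-stabilizing LTI repetitive controller exists for every $R\ge1$, but every stabilizing controller (2) has*

$$
\gamma\ge\tfrac17\,2^{m/2}.
$$

*Proof.* Here $\delta=1-2^P\zeta^P$ and $\mathcal T=(I-2\zeta\Omega)^{-1}\hat b$. The choice $X_j=[0\;\,1]$ gives $\Phi=\det(\zeta\Omega\hat b)\ne0$ for $\zeta\neq0$, so there is no fixed point. For even $P$, $\delta$ is positive on the ray $te^{\mathrm i\pi/P}$, and $\nu\not\equiv0$ because $\hat b_1=\frac2P\sum_{k=1}^m\omega^k\ne0$. Theorem 2 gives existence.

For the bound, apply a unit noise impulse to the loop at rest, once at time 0 and once at time $m$. Let $p_+$ and $p_-$ be the polynomials whose coefficients are the first $m+1$ samples of the respective output responses. Their coefficient vectors have Euclidean norm at most $\gamma$, and $p_\pm(0)=1$. In particular, $\gamma\ge1$.

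The input is zero at the time of the impulse, and $b_k$ is constant during the next $m$ samples. With the power series $L=\mathsf Y/\mathsf U$, time invariance gives

$$
(1-2\zeta\pm L)\,p_\pm\equiv1\pmod{\zeta^{m+1}}.
$$

Eliminating $L$ yields $2(1-2\zeta)p_+p_-\equiv p_++p_-$. The polynomials $s_\pm=2(1-2\zeta)p_\pm-1$ therefore satisfy

$$
s_+s_-\equiv1\pmod{\zeta^{m+1}}.
$$

Their coefficient vectors have norm at most $6\gamma+1\le7\gamma$. By the Cauchy–Schwarz inequality, each coefficient of $s_+s_-$ has modulus at most $49\gamma^2$.

Since $s_+(0)=1$ and $s_+(1/2)=-1$, the polynomial $s_+$ has a zero $t\in(0,1/2)$. Evaluating $s_+s_-$ there gives

$$
1\le49\gamma^2\sum_{k>m}t^k\le49\gamma^2\,2^{-m}.\qquad ∎
$$

## V. CONCLUSIONS AND FUTURE WORK

The existence of an LTI repetitive controller for a periodic plant is decided by fixed multipliers and a real-axis condition, and the latter is needed only for even periods. For almost every plant with at least as many outputs as inputs, one law can reject all periodic input disturbances without knowing the phase. Lifting nevertheless matters for performance. Where a periodic law has noise gain 2, the optimal LTI gain can equal $P/(2\sqrt{P-1})$ for a stable plant and can be at least exponential in $P$ for an unstable one.

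Three questions remain open: how large the order of the LTI controller must be, whether the exponent in Theorem 4 is sharp, and whether such controllers can be computed directly from noisy data.
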